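\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{definition}{Definition}
\newtheorem*{assumptionA1}{(A.1)}
\newtheorem*{assumptionA2}{(A.2)}
\newtheorem*{assumptionA3}{(A.3)}
\newtheorem*{assumptionH}{(H)}
\newtheorem*{assumptionK}{(K)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\var}{\mathbb{V}\mathrm{ar}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\spc}{\mathcal{S}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Pbf}{\mathbf{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\rb}{\mathbf{r}}
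\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cs}{\mathcal{S}_{Y\mid\X}}
\newcommand{\ind}{\perp\!\!\!\perp}

\title{\bf A Short Consistency Proof for the\\ Ensemble Conditional Variance Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{ensemble conditional variance estimator} (\texttt{ECVE}) of Fertl and Bura estimates the central subspace of a regression by minimizing an average of local variances. We give a short, self-contained proof of their consistency theorem. One observation can move the objective function by only $O(1/n)$, whatever the bandwidth and the design. It is therefore enough to find the limit of the expected objective, and this takes Chebyshev's inequality at a single point. The proof needs neither smoothness nor compact support, and it removes the logarithm from the bandwidth condition.
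\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a real response $Y$ and a predictor $\X\in\real^p$ that obey the dimension reduction model
\begin{equation}\label{model}
Y=g(\B^T\X,\epsilon),\qquad \epsilon\ind\X,
\end{equation}
with an unknown function $g$ and an unknown $p\times k$ matrix $\B$ of rank $k$. Then
\begin{equation}\label{ci}
Y\ind\X\mid\B^T\X.
\end{equation}
The smallest column space for which \eqref{ci} holds, when there is one, is the \textit{central subspace} $\cs$ \cite{Cook}. Its counterpart for the conditional expectation is the \textit{mean subspace} \cite{CookLi}.

\cite{YinLi} showed that the mean subspaces of sufficiently many transforms of $Y$, an \textit{ensemble}, span $\cs$. Fertl and Bura \cite{ECVE} combined this device with their \textit{conditional variance estimator} (\texttt{CVE}) \cite{CVE} to obtain \texttt{ECVE}. Their main result \cite[Thm.~11]{ECVE} is that \texttt{ECVE} is consistent for $\cs$.\footnote{Theorem numbers and comparisons refer to the arXiv version of \cite{ECVE}.} Their proof, the only one we know of, studies the local variances uniformly in both the subspace and the point at which they are computed. It treats the kernel sums by covering, Bernstein's inequality and a Taylor expansion. It then deals with their ratios near the boundary of the support, where the denominators vanish, and uses covering and Bernstein's inequality a second time for the outer average. These steps take seven lemmas and an intermediate theorem.

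In this paper we apply concentration once, to the objective function as a whole. No kernel estimate has to converge uniformly in its argument, so small denominators need no separate treatment. Neither does the outer average. Apart from textbook measure theory, the only result we quote is the bounded differences inequality.

The ingredients come from distribution-free nonparametric regression. \cite{Stone} recognized the role of bounding the total weight that one observation receives. Our Lemma~\ref{lem:cover} is the covering lemma of \cite{DWa,SS,DK}, written for the empirical measure, and \cite{DK} used that lemma to obtain exponential bounds for kernel regression [see also \cite[Ch.~10]{DGL}]. Related concentration bounds for nearest neighbor estimates of residual variance and of conditional dependence are in \cite{DGLW,AC}. The use of $L^1$ approximation in place of smoothness follows \cite{DWb}. Uniform convergence of a conditional variance criterion over projections was established for a different, reproducing kernel, estimator in \cite{FBJ}. What we add is the observation that the \texttt{ECVE} objective has bounded differences, and the proof built on it.

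Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:ecve} and~\ref{sec:est} describe the population and sample objective functions, and Section~\ref{sec:cons} states the consistency theorem. Section~\ref{sec:disc} comments on its scope. The Appendix contains the proofs for Section~\ref{sec:cons}.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_1$ for the Lebesgue $L^1$ norm, and $\Pbf_{\mathbf M}$ for the orthogonal projection onto a subspace $\mathbf M$ or onto the columns of a matrix $\mathbf M$. The Stiefel manifold
\[
\spc(p,k)=\{\U\in\real^{p\times k}:\U^T\U=\mathbf I_k\}
\]
is a compact subset of $[-1,1]^{pk}$. For $0<\delta\le1$ it therefore contains a $\delta$-net with $N(\delta)=O(\delta^{-pk})$ points. We assume $1\le k\le p-1$, since otherwise $\real^p$ has only one subspace of dimension $k$ and there is nothing to prove.

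The \textbf{bounded differences inequality} \cite{McD} reads as follows. If $W$ is a real function of $n$ independent random elements, and replacing any one argument changes $W$ by at most $c$, then
\begin{equation}\label{mcd}
\Pb(|W-\E W|>s)\le 2\exp\left(-\frac{2s^2}{nc^2}\right),\qquad s>0.
\end{equation}

\subsection{Ensembles}
A \textit{parametric ensemble} is a family $\Fa=\{f_t:t\in\Omega_T\}$ of functions on $\real$, measurable in $(t,y)$, whose index set carries a probability measure $F_T$. Complex values are allowed, with $\var(Z)=\E|Z|^2-|\E Z|^2$. The mean subspace $\spc_t$ of $f_t(Y)$ is the intersection of all subspaces $\spc$ for which $\E(f_t(Y)\mid\X)=\E(f_t(Y)\mid\Pbf_\spc\X)$ almost surely.

\begin{definition}
We say that $\Fa$ characterizes $\cs$ when the subspaces $\spc_t$, $t\in\Omega_T$, together span $\cs$.
\end{definition}

\section{Ensemble CVE}\label{sec:ecve}
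Three assumptions concern the distribution and the ensemble.

\begin{assumptionA1}
$\X$ has a Lebesgue density $f_\X$ and $\E\|\X\|^2<\infty$. Relation \eqref{ci} holds with $\B\in\spc(p,k)$ and $\spn\{\B\}=\cs$.
\end{assumptionA1}
\begin{assumptionA2}
For some constant $M$, $\sup_t|f_t(Y)|\le M$ almost surely.
\end{assumptionA2}
\begin{assumptionA3}
$\Fa$ characterizes $\cs$, and $F_T(\{s:\spc_s=\spc_t\})>0$ whenever $\spc_t\ne\{\mathbf 0\}$.
\end{assumptionA3}

\cite{ECVE} optimize over $\V\in\spc(p,q)$, $q=p-k$, and then pass to the orthogonal complement. We work directly with a basis $\U\in\spc(p,k)$ of $\spn\{\V\}^\perp$. Since $\X\in\x+\spn\{\V\}$ means $\U^T\X=\U^T\x$, their population objective takes the following form.

\begin{definition}
For $\U\in\spc(p,k)$ and $f\in\Fa$, let
\[
L^*(\U,f)=\E\,\var\big(f(Y)\mid\U^T\X\big),\qquad
L_\Fa(\U)=\int L^*(\U,f_t)\,dF_T(t).
\]
\end{definition}

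\begin{thm}\label{thm:ident}
Under (A.1)--(A.3), $L_\Fa(\U)>L_\Fa(\B)$ for every $\U\in\spc(p,k)$ with $\spn\{\U\}\ne\cs$.
\end{thm}

\begin{proof}
By \eqref{ci}, $\E(f_t(Y)\mid\B^T\X)=\E(f_t(Y)\mid\X)$. Pythagoras' theorem then gives
\begin{equation}\label{pyth}
L^*(\U,f_t)-L^*(\B,f_t)=\E\big|\E(f_t(Y)\mid\X)-\E(f_t(Y)\mid\U^T\X)\big|^2\ge0,
\end{equation}
and the difference can vanish only if $\spc_t\subseteq\spn\{\U\}$. As $\spn\{\U\}$ and $\cs$ are distinct and have the same dimension, some $\spc_t$ is not contained in $\spn\{\U\}$. By (A.3), such indices $t$ have positive probability. Now integrate \eqref{pyth} over $t$.
\end{proof}

\section{Estimation of the ensemble CVE}\label{sec:est}
Let $(Y_i,\X_i)$, $i=1,\dots,n$, be independent copies of $(Y,\X)$. Independently of them, draw $t_1,\dots,t_{m_n}$ i.i.d.\ from $F_T$, where $m_n\to\infty$ at any rate. The deterministic bandwidths $h_n>0$ and the kernel $K$ are subject to the following conditions.

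\begin{assumptionH}
$h_n\to0$ and $nh_n^{k/2}\to\infty$.
\end{assumptionH}
\begin{assumptionK}
$K:[0,\infty)\to[0,\infty)$ is nonincreasing and Lipschitz with constant $L_1$, and $0<\int_{\real^k}K(\|\ub\|^2)\,d\ub<\infty$.
\end{assumptionK}

For $f\in\Fa$ and a nonzero weight vector $\ab\in[0,\infty)^n$, the weighted variance of the transformed responses is
\begin{equation}\label{v}
v_f(\ab)=\frac{\sum_j a_j|f(Y_j)|^2}{\sum_j a_j}-\left|\frac{\sum_j a_jf(Y_j)}{\sum_j a_j}\right|^2 .
\end{equation}
The local variance at $\X_i$ uses the weights
\[
\Kb_i(\U)=(K_{i1},\dots,K_{in}),\qquad K_{ij}=K\big(\|\U^T(\X_i-\X_j)\|^2/h_n\big).
\]
Note that $K_{ii}=K(0)>0$. The sample objective functions are
\[
L_n^*(\U,f)=\frac1n\sum_{i=1}^n v_f\big(\Kb_i(\U)\big),\qquad
L_{n,\Fa}(\U)=\frac1{m_n}\sum_{j=1}^{m_n}L_n^*(\U,f_{t_j}).
\]

\begin{definition}
Let $\widehat\U$ be a measurable minimizer of the continuous function $L_{n,\Fa}$ on $\spc(p,k)$. Any basis $\widehat\B$ of $\spn\{\widehat\U\}$ is an \textbf{ensemble conditional variance estimator}.
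\end{definition}

This is the estimator of \cite{ECVE}, because $\|(\mathbf I_p-\V\V^T)\x\|=\|\U^T\x\|$.

\section{Consistency of the ECVE}\label{sec:cons}
Theorem~\ref{thm:conc} replaces the sample objective by its expectation, and Theorem~\ref{thm:mean} finds the limit of that expectation. Combined with Theorem~\ref{thm:ident}, they give the main result, Theorem~\ref{thm:main}.

\begin{thm}\label{thm:conc}
Under (A.1), (A.2), (H) and (K), for every $f\in\Fa$,
\[
\E\sup_{\U\in\spc(p,k)}\big|L_n^*(\U,f)-\E L_n^*(\U,f)\big|=O\big(\sqrt{\log(n)/n}\big).
\]
\end{thm}

\begin{thm}\label{thm:mean}
Under (A.1), (A.2), (H) and (K), for every $f\in\Fa$, the function $L^*(\cdot,f)$ is continuous and
\[
\sup_{\U\in\spc(p,k)}\big|\E L_n^*(\U,f)-L^*(\U,f)\big|\longrightarrow0.
\]
\end{thm}

\begin{thm}\label{thm:main}
Under (A.1)--(A.3), (H) and (K),
\[
\|\Pbf_{\widehat\B}-\Pbf_{\cs}\|\longrightarrow0\quad\text{in probability as }n\to\infty.
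\]
\end{thm}

Theorem~\ref{thm:main} contains \cite[Thm.~11]{ECVE}. In the labels of that paper, (E.1) gives our (A.1). Our (A.2) and (A.3) are its hypothesis of a bounded characterizing ensemble together with (E.3). Its (K.1) and either case of (K.2) give (K), a zero kernel being excluded by the definition of the weights. Finally, (H.1) and $\log(n)/(nh_n^{k/2})\to0$ imply (H). The remaining hypotheses of that theorem are not used.

\section{Discussion}\label{sec:disc}
The proof rests on the fact that an average of local variances is stable even where individual local variances are not. An observation may dominate the local variances of its neighbors, but only if it has few neighbors. As a consequence, Theorem~\ref{thm:main} needs no continuity of the density or of any conditional moment, and it covers Gaussian predictors.

Assumption (A.3) enters only through Theorem~\ref{thm:ident}. For the ensembles $f_t(y)=1_{\{y\le t\}}$ and $f_t(y)=e^{ity}$, it can be replaced by the requirement that $F_T$ have support $\real$. Indeed, if $L_\Fa(\U)=L_\Fa(\B)$, then \eqref{pyth} vanishes on a countable dense set of $t$. The conditional laws of $Y$ given $\X$ and given $\U^T\X$ then agree, which forces $\spn\{\U\}=\cs$.

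Like \cite[Thm.~11]{ECVE}, our result concerns bounded ensembles, known $k$ and equal weights between slices. The statements for a single unbounded transformation in \cite[Thms.~8, 9]{ECVE} are not needed for it, and we do not reprove them.

\begin{thebibliography}{DGLW18}
\small
\bibitem[AC21]{AC} M. Azadkia and S. Chatterjee. A simple measure of conditional dependence. \textit{Ann. Statist.}, 49:3070--3102, 2021.
\bibitem[CL02]{CookLi} R. D. Cook and B. Li. Dimension reduction for conditional mean in regression. \textit{Ann. Statist.}, 30:455--474, 2002.
\bibitem[Coo98]{Cook} R. D. Cook. \textit{Regression Graphics}. Wiley, 1998.
\bibitem[DGL96]{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi. \textit{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem[DGLW18]{DGLW} L. Devroye, L. Gy\"orfi, G. Lugosi and H. Walk. A nearest neighbor estimate of the residual variance. \textit{Electron. J. Stat.}, 12:1752--1778, 2018.
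\bibitem[DK89]{DK} L. Devroye and A. Krzy\.zak. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. \textit{J. Statist. Plann. Inference}, 23:71--82, 1989.
\bibitem[DW80a]{DWa} L. Devroye and T. J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. \textit{Ann. Statist.}, 8:231--239, 1980.
\bibitem[DW80b]{DWb} L. Devroye and T. J. Wagner. On the $L_1$ convergence of kernel estimators of regression functions with applications in discrimination. \textit{Z. Wahrsch. Verw. Gebiete}, 51:15--25, 1980.
\bibitem[FB21a]{CVE} L. Fertl and E. Bura. Conditional variance estimator for sufficient dimension reduction. arXiv:2102.08782, 2021. Journal version: \textit{Bernoulli}, 28:1862--1891, 2022.
\bibitem[FB21b]{ECVE} L. Fertl and E. Bura. Ensemble conditional variance estimator for sufficient dimension reduction. arXiv:2102.13435, 2021. Journal version: \textit{Electron. J. Stat.}, 16:1595--1634, 2022.
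\bibitem[FBJ09]{FBJ} K. Fukumizu, F. R. Bach and M. I. Jordan. Kernel dimension reduction in regression. \textit{Ann. Statist.}, 37:1871--1905, 2009.
\bibitem[Fol99]{Folland} G. B. Folland. \textit{Real Analysis}, 2nd edition. Wiley, 1999.
\bibitem[Jen69]{Jennrich} R. I. Jennrich. Asymptotic properties of non-linear least squares estimators. \textit{Ann. Math. Statist.}, 40:633--643, 1969.
\bibitem[McD89]{McD} C. McDiarmid. On the method of bounded differences. In \textit{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.
\bibitem[SS80]{SS} C. Spiegelman and J. Sacks. Consistent window estimation in nonparametric regression. \textit{Ann. Statist.}, 8:240--246, 1980.
\bibitem[Sto77]{Stone} C. J. Stone. Consistent nonparametric regression. \textit{Ann. Statist.}, 5:595--620, 1977.
\bibitem[YL11]{YinLi} X. Yin and B. Li. Sufficient dimension reduction based on an ensemble of minimum average variance estimators. \textit{Ann. Statist.}, 39:3392--3416, 2011.
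\end{thebibliography}

\section*{Appendix}
Multiplying $K$, or the whole ensemble, by a positive constant does not change the estimator. After also modifying the ensemble on a null set of values of $Y$, we may assume
\[
\int_{\real^k}K(\|\ub\|^2)\,d\ub=1,\qquad |f_t(y)|\le\tfrac12\quad\text{for all }t,y.
\]
All local variances and objective functions then lie in $[0,1]$. Suprema over $\U$ are taken over $\spc(p,k)$.

The first lemma controls both a change of one observation and a change of $\U$.

\begin{lemma}\label{lem:stable}
For nonzero $\ab,\bb\in[0,\infty)^n$, \ $|v_f(\ab)-v_f(\bb)|\le\sum_j|a_j-b_j|\big/\sum_j a_j$.
\end{lemma}

\begin{proof}
Fix $c$ with $|c|\le1/2$. Let $\bar z_\ab$ and $\bar z_\bb$ be the weighted means of the numbers $z_j=|f(Y_j)-c|^2\in[0,1]$. Since $\sum_jb_j(z_j-\bar z_\bb)=0$,
\[
|\bar z_\ab-\bar z_\bb|=\frac{\big|\sum_j(a_j-b_j)(z_j-\bar z_\bb)\big|}{\sum_ja_j}\le\frac{\sum_j|a_j-b_j|}{\sum_ja_j}.
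\]
The minima of $\bar z_\ab$ and $\bar z_\bb$ over $c$ are $v_f(\ab)$ and $v_f(\bb)$, and so they obey the same bound.
\end{proof}

The second lemma bounds the total weight that one observation receives.

\begin{lemma}\label{lem:cover}
Let $w_{ij}=K_{ij}/\sum_lK_{il}$. There is a finite constant $C_K$, depending only on $K$ and $k$, such that $\sum_iw_{ij}\le C_K$ for every $j$, every $\U$ and every sample.
\end{lemma}

\begin{proof}
Choose $\rho>0$ with $K(\rho^2)>0$, and partition $\real^k$ into congruent cubes $Q$ of diameter $\rho$. Put $\ub_i=\U^T(\X_i-\X_j)/\sqrt{h_n}$, so that $K_{ij}=K(\|\ub_i\|^2)$ and $K_{il}=K(\|\ub_i-\ub_l\|^2)$. If $Q$ contains $n_Q$ of these points, then $\sum_lK_{il}\ge n_QK(\rho^2)$ for each $\ub_i\in Q$. Summing cube by cube, and then using the monotonicity of $K$, gives
\[
K(\rho^2)\sum_iw_{ij}\le\sum_Q\sup_{\ub\in Q}K(\|\ub\|^2)
\le\frac1{\operatorname{vol}(Q)}\int_{\real^k}K\big((\|\ub\|-\rho)_+^2\big)\,d\ub .
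\]
The integral is finite, since its integrand is bounded and is at most $K(\|\ub\|^2/4)$ for $\|\ub\|\ge2\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Delete observation $j$ from the sum $nL_n^*(\U,f)=\sum_iv_f(\Kb_i(\U))$. This removes the $j$th term, which is at most $1$. In each other term it replaces $K_{ij}$ by $0$, which changes that term by at most $w_{ij}$, by Lemma~\ref{lem:stable}. By Lemma~\ref{lem:cover}, the sum is thus within $1+C_K$ of a quantity that does not depend on $(Y_j,\X_j)$. Hence \eqref{mcd} applies to $L_n^*(\U,f)$ with $c=2(1+C_K)/n$. Writing $D_n(\U)=L_n^*(\U,f)-\E L_n^*(\U,f)$, we get
\begin{equation}\label{tail}
\Pb(|D_n(\U)|>s)\le2e^{-\gamma ns^2},\qquad\gamma=\tfrac12(1+C_K)^{-2}.
\end{equation}

Next, $\big|\|\U^T\x\|^2-\|\widetilde\U^T\x\|^2\big|\le2\|\x\|^2\|\U-\widetilde\U\|$ on $\spc(p,k)$, and $\sum_lK_{il}\ge K(0)$. Lemma~\ref{lem:stable} therefore yields
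\[
|L_n^*(\U,f)-L_n^*(\widetilde\U,f)|\le\Lambda_n\|\U-\widetilde\U\|,\qquad
\Lambda_n=\frac{2L_1}{nh_nK(0)}\sum_{i,j}\|\X_i-\X_j\|^2 .
\]
By (H), $h_n\ge n^{-2}$ for large $n$, so $\E\Lambda_n=O(n^3)$. Apply \eqref{tail} at each point of an $n^{-4}$-net. Since $|D_n|\le1$,
\[
\E\sup_\U|D_n(\U)|\le s+2N(n^{-4})\,e^{-\gamma ns^2}+2n^{-4}\,\E\Lambda_n .
\]
For $s^2=(4pk+1)\log(n)/(\gamma n)$, the last two terms are $O(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Write $\ell(\U)=L^*(\U,f)$ and $\ell_n(\U)=\E L_n^*(\U,f)$. By symmetry, $\ell_n(\U)=\E v_f(\Kb_1(\U))$. We claim that, along any subsequence of the integers,
\begin{equation}\label{cc}
\U_n\to\U\quad\Longrightarrow\quad\ell_n(\U_n)\to\ell(\U).
\end{equation}
It suffices to prove the conclusion along a further subsequence. By compactness, we may therefore complete $\U_n$ to orthogonal matrices $\Ob_n=(\U_n,\V_n)$ that converge to some $\Ob=(\U,\V)$.

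\smallskip\noindent
\textit{(i) Marginal densities.} For $\psi\in\{1,f,|f|^2\}$, let $\varphi^\psi(\x)=\E(\psi(Y)\mid\X=\x)f_\X(\x)$ and
\[
\tau^\psi(\ub)=\int_{\real^{p-k}}\varphi^\psi(\U\ub+\V\rb)\,d\rb,\qquad\ub\in\real^k.
\]
Then $\tau^1$ is the density of $\U^T\X$, and $\tau^\psi(\ub)/\tau^1(\ub)$ is a version of $\E(\psi(Y)\mid\U^T\X=\ub)$. Define $\tau_n^\psi$ likewise from $\Ob_n$, and let $\kappa_n(\ub)=h_n^{-k/2}K(\|\ub\|^2/h_n)$. We have
\begin{align}
\|\tau_n^\psi-\tau^\psi\|_1&\le\|\varphi^\psi\circ\Ob_n-\varphi^\psi\circ\Ob\|_1\to0,\label{rot}\\
\|\kappa_n*\tau_n^\psi-\tau^\psi\|_1&\le\|\tau_n^\psi-\tau^\psi\|_1+\|\kappa_n*\tau^\psi-\tau^\psi\|_1\to0.\label{conv}
\end{align}
The limit in \eqref{rot} is clear for continuous functions of compact support. It extends to all of $L^1$ by density, because orthogonal maps preserve $\|\cdot\|_1$. The limit in \eqref{conv} then holds because $\kappa_n$ is an approximate identity \cite[Thm.~8.14]{Folland}. Passing to a subsequence once more, we have $\kappa_n*\tau_n^\psi\to\tau^\psi$ almost everywhere for all three $\psi$.

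\smallskip\noindent
\textit{(ii) One local variance.} Fix a point $\ub$ at which these three limits hold and $\tau^1(\ub)>0$. Condition on $\U_n^T\X_1=\ub$, which leaves the law of the other observations unchanged, and consider
\[
S_n^\psi=\sum_{j=1}^n\frac1n\,\kappa_n(\ub-\U_n^T\X_j)\,\psi(Y_j).
\]
Every term, in particular the first, has modulus at most $\eta_n=K(0)/(nh_n^{k/2})$, and $\eta_n\to0$ by (H). The other $n-1$ terms are i.i.d. Their sum has mean $(1-1/n)(\kappa_n*\tau_n^\psi)(\ub)$ and variance at most $\eta_n\,(\kappa_n*\tau_n^1)(\ub)$. By Chebyshev's inequality, $S_n^\psi\to\tau^\psi(\ub)$ in probability. By \eqref{v}, therefore,
\[
v_f(\Kb_1(\U_n))=\frac{S_n^{|f|^2}}{S_n^1}-\left|\frac{S_n^f}{S_n^1}\right|^2
\longrightarrow\sigma^2(\ub):=\var\big(f(Y)\mid\U^T\X=\ub\big)
\]
in probability. The left side lies in $[0,1]$, so its conditional mean $\sigma_n^2(\ub)$ also tends to $\sigma^2(\ub)$. Now \eqref{rot} and dominated convergence give
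\[
\ell_n(\U_n)=\int\sigma_n^2\,\tau_n^1=\int\sigma_n^2\,\tau^1+o(1)\longrightarrow\int\sigma^2\,\tau^1=\ell(\U),
\]
which proves \eqref{cc}.

\smallskip\noindent
\textit{(iii) Continuity and uniformity.} Let $\U_j\to\U$. By \eqref{cc} for constant sequences, there are $n_1<n_2<\cdots$ with $\ell_{n_j}(\U_j)-\ell(\U_j)\to0$. A second use of \eqref{cc} gives $\ell(\U_j)\to\ell(\U)$, so $\ell$ is continuous. If $\ell_n\to\ell$ were not uniform, compactness would provide a subsequence $\U_n\to\U$ with $|\ell_n(\U_n)-\ell(\U_n)|$ bounded away from zero. This is impossible, as both terms tend to $\ell(\U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
What remains is the usual argument for extremum estimators, as in \cite{Jennrich}. Let $G_n(\U)=m_n^{-1}\sum_jL^*(\U,f_{t_j})$. The indices are independent of the data, so
\[
\E\sup_\U|L_{n,\Fa}(\U)-G_n(\U)|\le\int\E\sup_\U|L_n^*(\U,f_t)-L^*(\U,f_t)|\,dF_T(t)\longrightarrow0
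\]
by Theorems~\ref{thm:conc} and~\ref{thm:mean} and bounded convergence. For fixed $\U$, $G_n(\U)$ has mean $L_\Fa(\U)$ and variance at most $1/m_n$. If $\omega_t\le1$ denotes the modulus of continuity of $L^*(\cdot,f_t)$, a $\delta$-net gives
\[
\E\sup_\U|G_n(\U)-L_\Fa(\U)|\le\frac{N(\delta)}{\sqrt{m_n}}+2\int\omega_t(\delta)\,dF_T(t).
\]
The integral tends to zero with $\delta$, by Theorem~\ref{thm:mean} and bounded convergence. In particular, $L_\Fa$ is continuous. Letting $n\to\infty$ and then $\delta\to0$, we conclude that $\E\sup_\U|L_{n,\Fa}(\U)-L_\Fa(\U)|\to0$.

Fix $\varepsilon>0$. By Theorem~\ref{thm:ident} and continuity, there is $\beta>0$ such that $L_\Fa\ge L_\Fa(\B)+\beta$ on the compact set $\{\U:\|\U\U^T-\B\B^T\|\ge\varepsilon\}$. Since $L_{n,\Fa}(\widehat\U)\le L_{n,\Fa}(\B)$,
\[
\Pb\big(\|\Pbf_{\widehat\B}-\Pbf_{\cs}\|\ge\varepsilon\big)
\le\Pb\Big(2\sup_\U|L_{n,\Fa}(\U)-L_\Fa(\U)|\ge\beta\Big)\longrightarrow0.\qedhere
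\]
\end{proof}

\end{document}
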